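\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{The Greedy Algorithm is Optimal for Quantum Binary Search\\ (and Noise Costs a Two-Thirds Power)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study quantum search in an ordered list of $n$ elements when the algorithm, or the oracle, may err. There are two settings:
\begin{itemize}
\item The comparisons are exact. We prove that the greedy algorithm proposed by Farhi, Goldstone, Gutmann and Sipser in 1999 finds the target after $(1+o(1))\frac1\pi\ln n$ queries. If it is stopped after $\frac c\pi\ln n$ queries, $0<c<1$, it succeeds with probability $n^{-E(c)+o(1)}$, where $E(c)=\frac2\pi(\arccos c-c\arccosh\frac1c)$.
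\item Each comparison is wrong with probability $1-p$, independently in every call. A Bayesian learner with a quantum subroutine then gains $\pi-O((1-p)^{2/3})$ nats per query.
\end{itemize}
\noindent We prove matching lower bounds for all quantum algorithms. Thus the greedy algorithm is asymptotically optimal for every budget, the function $E$ is the exact tradeoff between queries and success probability, and the exponent $2/3$ cannot be improved.
\end{abstract}

\section{Introduction}

In binary search we look for the place of a target in an ordered list of $n$ elements, by comparing it with elements of the list. The classical problem is governed by information. A comparison yields one bit, so $t$ comparisons find the target with probability at most $2^t/n$. A comparison which is right with probability $p$ yields $I(p)=\ln2+p\ln p+(1-p)\ln(1-p)$ nats. In both cases it is optimal to be myopic, and always query the median of the current distribution.

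A quantum comparison is worth more than one bit. We ask the same three questions about it: whether myopic behavior is optimal, what can be done with too few queries, and how much is lost to noise.

\subsection{Previous Results}

The Bayesian learner for noisy search goes back to Horstein \cite{Hor63}. It was shown to attain the rate $I(p)$ by Burnashev and Zigangirov \cite{BZ74} and by Ben-Or and Hassidim \cite{BH07}.

Farhi et al.\ \cite{FGGS99} introduced the \emph{greedy} quantum algorithm, which after each query makes the probability of immediate success as large as it can. It performed well numerically, but its asymptotic complexity was left open. Ben-Or and Hassidim \cite{BH07} computed its output distribution for six queries on $2^{23}$ elements, treated it as a noisy oracle, and gave it to their learner. This yields about $0.32\log_2n$ expected queries. We know of no asymptotic analysis of the greedy algorithm, not even an $O(\log n)$ bound.

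H{\o}yer, Neerbek and Shi \cite{HNS02} proved that exact search takes $\frac1\pi(\ln n-1)\approx0.221\log_2n$ queries. After a series of numerical improvements (see \cite{CLP07,CCKS25}), Carolan and Childs \cite{CC26} recently attained this constant with two new algorithms. For error probability $\delta$, the lower bound is multiplied by $1-2\sqrt{\delta(1-\delta)}$ in \cite{HNS02} and by about $1-\delta$ in \cite{BH07}. The right dependence on $\delta$ is listed as open in \cite{CC26}. Neither bound says anything when the success probability is a negative power of $n$.

Noise in the oracle destroys the quantum speedup for unordered search \cite{RS08,Ros23}, and for many other problems \cite{ARS26}. For ordered search the speedup is a constant factor, so the question is how this constant degrades. A bound of order $\ln n/I(p)$ is stated in \cite{BH07}, for a different, coherent, model of noise.

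\subsection{Our Results}

In the Fourier basis a query is close to the Hilbert transform, and the greedy step takes absolute values. Carolan and Childs observed that on a logarithmic scale the Hilbert transform moves long waves at speed $\pi$, and shorter waves more slowly. Their zero-error algorithm is linear, and starts from a long wave. The greedy iteration is nonlinear, and starts from a point.

Our main idea is that it accelerates by itself. Taking absolute values can only raise the speed. If the speed stayed below $\pi$, the short waves would eventually be left behind on their own, and there they would oscillate around zero. A nonnegative function cannot do that. Formally, let $P_t$ be the success probability of the greedy algorithm after $t$ queries.

\begin{thm}\label{main-greedy}
For every $c>1$ and $t=\lceil\frac c\pi\ln n\rceil$, we have $P_t\to1$ as $n\to\infty$.
\end{thm}

So both the algorithm of \cite{FGGS99} and the one built on it in \cite{BH07} have the optimal constant. Indeed, by Fano's inequality a greedy block on $K$ elements yields $(1-o(1))\ln K$ nats in $(1+o(1))\frac1\pi\ln K$ queries, so the constant $0.32$ of \cite{BH07} tends to $(\ln2)/\pi$ as the block grows.

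The greedy algorithm does not know its budget. It is nevertheless optimal whenever it is stopped.

\begin{thm}\label{main-tradeoff}
Let $0<c<1$, $t=\lceil\frac c\pi\ln n\rceil$, and
\[
E(c)=\frac2\pi\Big(\arccos c-c\,\arccosh\frac1c\Big).
\]
Then $P_t=n^{-E(c)+o(1)}$. No quantum algorithm with $t$ queries finds a uniformly random target with probability larger than $O_c(n^{-E(c)})$.
\end{thm}

The function $E$ is strictly convex, with $E(0^+)=1$ and $E(1)=0$. Hence the greedy algorithm beats, by a power of $n$, the probability $n^{c-1}$ obtained by guessing a sublist and searching it with \cite{CC26}. Since $E'(0^+)=-\infty$, the factor saved over a classical algorithm with the same success probability grows without bound as $c\to0$. The two theorems also show that the constant is $1/\pi$ for every fixed error probability $0<\delta<1$.

For noisy comparisons, let $R(p)$ be the supremum of the numbers $R$ such that $(\ln n)/R$ noisy quantum queries suffice to find every target with probability $1-o(1)$. Only the oracle is noisy, and the algorithm has perfect quantum memory.

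\begin{thm}\label{main-noise}
There are absolute constants $C,C'>0$ such that for all $1/2<p<1$,
\[
\pi-C(1-p)^{2/3}\ \le\ R(p)\ \le\ \pi-C'(1-p)^{2/3}.
\]
Moreover, $R(p)\le\pi(2p-1)^2\le2\pi I(p)$.
\end{thm}

Classically, a small error rate $1-p$ costs only $\Theta((1-p)\ln\frac1{1-p})$ nats per query. Quantum search is more fragile, and no error correction can change this. The reason is that each error forces the search to accelerate again. We do not determine $R(p)$ exactly for fixed $p$, nor the lower order term in Theorem \ref{main-greedy}.

Section \ref{sec:greedy} analyzes the greedy algorithm. Section \ref{sec:noise} gives the algorithm for a noisy oracle. Section \ref{sec:lower} proves the lower bounds. The appendix collects the classical facts (H1)--(H3) about the Hilbert transform, and defines the \emph{profile} of a function and the operators $U,X,V$.

\section{The Greedy Algorithm}\label{sec:greedy}

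\subsection{Problem Settings}

The target is a number $j\in\{0,\dots,n-1\}$. An algorithm has an arbitrary workspace and an index register with values $0,\dots,n-1$ and $\bot$. Let $\Pi_i$ project on index $i$. A query multiplies the range of $\Pi_i$ by $-1$ if $i<j$, and does nothing if $i\ge j$ or $i=\bot$. (The null index $\bot$ makes this equivalent to adding the answer to a qubit.) We write $\Lambda=\ln n$ and assume that $n$ is large. Norms are $\ell^2$ or $L^2$ norms, and $C$ denotes constants which may change from line to line.

As in \cite{FGGS99}, let $F(x)=1$ for $0\le x<n$ and $F(x)=-1$ for $n\le x<2n$, where $x\in\mathbb Z_{2n}$. One query implements $\ket x\mapsto F(x-j)\ket x$. The \emph{momentum states} are $(2n)^{-1/2}\sum_xe^{i\pi qx/n}\ket x$, where $q\in\mathbb Z_{2n}$ is represented in $(-n,n]$. In this basis, multiplication by $F$ is the unitary matrix
\begin{equation}\label{kernel}
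F(q,r)=\frac1n\Big(1-i\cot\frac{\pi(q-r)}{2n}\Big)\quad\text{for $q-r$ odd},\qquad F(q,r)=0\quad\text{otherwise}.
\end{equation}

\subsection{Algorithm}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\begin{enumerate}
\item Start in the momentum state $q=0$.
\item Query. Then multiply each momentum state by the phase that would make its amplitude nonnegative if the target were $0$. Repeat this step $t$ times.
\item Measure $x$, and output $x\bmod n$.
\end{enumerate}
\end{minipage}}
\medskip

The phase corrections commute with translations of $x$, so we may assume $j=0$. The momentum amplitudes then satisfy
\[
a_0=\mathbf 1_{\{0\}},\qquad a_{t+1}=Ga_t:=|Fa_t|,\qquad P_t=P(a_t):=\frac1n\Big(\sum_qa_t(q)\Big)^2,
\]
where the absolute value is taken entrywise. Note that $\|Ga-Ga'\|\le\|a-a'\|$.

\medskip\noindent{\bf Definitions} A unit vector $a$ is \emph{admissible} if it is nonnegative, satisfies $a(-q)=a(q)$, and is supported on one parity class. By (\ref{kernel}), $Fa$ is then supported on the other class. There its real part is the constant $\mu(a)=\frac1n\sum_qa(q)\le n^{-1/2}$, and its imaginary part is an odd function. So $Ga$ is admissible, and $Ga\ge\mu(a)$ on its class. Put
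\[
\nabla a(q)=a(q+1)-a(q-1),\qquad \rho_h(a)=\sum_qa(q)a(q+h),\qquad \En(a)=\sum_qn^2\sin^2\Big(\frac{\pi q}{2n}\Big)|\nabla a(q)|^2 .
\]
The weight in the energy $\En$ lies between $q^2$ and $\pi^2q^2/4$. In particular $\En(a_0)\le\pi^2/2$.

We will see that the mass of $a_t$ travels from $|q|\approx1$ to $|q|\approx n$. In this subsection we show that it never lingers, which takes care of the two ends of the trip. In the next one we find its speed in between.

\begin{lem}\label{monotone}
If $a$ is admissible, then $\rho_h(Ga)\ge\rho_h(a)$ for every $h$. Moreover, $P(Ga)\ge P(a)$ and $\En(Ga)\le\En(a)$.
\end{lem}

\begin{proof}
The matrix $F$ is unitary and commutes with shifts of $q$, so $\rho_h(a)=\sum_q\overline{Fa(q)}\,Fa(q+h)\le\rho_h(Ga)$. Summing over $h$ gives the claim about $P$.

Let $\psi(x)$ be the state with momentum amplitudes $a$, and let $\varphi(x)=\sin(\pi x/n)\psi(x)$. By Parseval's identity, $\En(a)=n^2\sum_x|\varphi(x+1)-\varphi(x)|^2$. The function $F(x)$ changes sign only between $-1$ and $0$ and between $n-1$ and $n$, and $\varphi(0)=\varphi(n)=0$. Hence $\En(Fa)=\En(a)$. Taking absolute values does not increase any $|\nabla(Fa)(q)|$.
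\end{proof}

Fix an admissible $a$ with $\En(a)\le B$, where $B\ge1$. For $t\ge1$ let $\tilde a_t=G^ta-\mu(G^{t-1}a)$ on the class of $G^ta$, and $\tilde a_t=0$ elsewhere. Thus $0\le\tilde a_t\le G^ta$. For $2\le l\le\lceil\log_2n\rceil$ put
\[
I_l=\{q:|q|\le2^l\},\qquad y_{t,l}=2^{-l}\Big(\sum_{q\in I_l}\tilde a_t(q)\Big)^2 .
\]

\begin{lem}\label{linger}
For all $l$ and $L$ in this range,
\[
\sum_{t\ge1}y_{t,l}\le C\min(1,\,4^l\|\nabla a\|^2),\qquad\qquad
\Big(\sum_{q\in I_L}\tilde a_t(q)^2\Big)^{3/2}\le C\sqrt B\,\sum_{l\le L}y_{t,l}.
\]
\end{lem}

\begin{proof}
Let $g=FG^{t-1}a$ and $\Gamma(q,r)=|g(q)g(r)|-\operatorname{Re}\overline{g(q)}g(r)\ge0$. The imaginary part of $g$ sums to zero on $I_l$, so $\sum_{I_l}|g|-|\sum_{I_l}g|=\sum_{I_l}\tilde a_t$. Therefore
\[
2^ly_{t,l}\le\Big(\sum_{I_l}|g|\Big)^2-\Big|\sum_{I_l}g\Big|^2=\sum_{q,r\in I_l}\Gamma(q,r)\le\sum_{h\text{ even},\ |h|\le2^{l+1}}\big(\rho_h(G^ta)-\rho_h(G^{t-1}a)\big).
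\]
The sum over $t$ telescopes. For even $h$ we have $1-\rho_h(a)=\frac12\|a-a(\cdot+h)\|^2\le\min(1,h^2\|\nabla a\|^2)$. This gives the first claim.

The second claim is a Nash inequality. Let $0<\theta\le1$ and $l\ge3$, and consider the $\Theta(2^l)$ points of the class with $\frac12\min(2^l,n)<q\le\min(2^l,n)$. If $\theta2^l\le100$, the sum of $\tilde a_t^2$ over them is at most $2^ly_{t,l}\le100y_{t,l}/\theta$. Otherwise cut them into runs of $\Theta(\theta2^l)$ consecutive points. On a run of $h$ points, Poincar\'e's inequality gives
\[
\sum\tilde a_t^2\le\frac1h\Big(\sum\tilde a_t\Big)^2+h^2\sum|\nabla\tilde a_t|^2,
\]
where only differences inside the run appear, and $h^2\le C\theta^2q^2$ on the run. Add these bounds over the runs and over $l\le L$. Use symmetry for negative $q$, and $\sum_{I_2}\tilde a_t^2\le4y_{t,2}$. Since $\En(\tilde a_t)=\En(G^ta)\le B$, we get
\[
S:=\sum_{I_L}\tilde a_t^2\le\frac C\theta\sum_{l\le L}y_{t,l}+C\theta^2B .
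\]
Now take $\theta^2=S/(2CB)$.
\end{proof}

\begin{cor}\label{ends}
\begin{enumerate}
\item[(a)] For $2\le L\le\frac12\log_2n$ and $k\ge1$, there is $1\le t\le k$ with $\sum_{I_L}a_t^2\le C(L/k)^{2/3}+Cn^{-1/2}$.
\item[(b)] If $a$ is admissible and $\En(a)\le B$, then $1-P(G^ka)\le C_B\big(\ln(2+n\|\nabla a\|)/k\big)^{2/3}$.
\end{enumerate}
\end{cor}

\begin{proof}
Average Lemma \ref{linger} over $1\le t\le k$. For (a), use $a_t\le\tilde a_t+n^{-1/2}$. For (b), take $L=\lceil\log_2n\rceil$ and note that $\sum_l\min(1,4^l\|\nabla a\|^2)\le C\ln(2+n\|\nabla a\|)$. The number $1-P(G^ta)$ is the squared distance from $G^ta$ to the vectors that are constant on its class. So it is at most $\|\tilde a_t\|^2$, and it does not increase with $t$.
\end{proof}

Part (b), applied to $a_0$, already shows that the greedy algorithm needs only $O(\log n)$ queries.

\subsection{Finding the Speed}

For $1\ll|q|\ll n$ we compare $G$ with the map $\alpha\mapsto|H\alpha|$ on even functions of a real variable $\xi$, where $H$ is the Hilbert transform. On profiles, which are functions of $u=\ln|\xi|$, this map is $b\mapsto|Ub|$. Recall that $X$ is multiplication by $u$, and that $V=\pi\sech(\pi\tau)$ is the velocity of the wave $e^{i\tau u}$.

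\begin{lem}\label{speed}
Let $T\to\infty$. Suppose that $b_0\ge0$, $\|b_0\|=1$, $\|b_0'\|=O(1)$, and $b_0$ is supported in $[u_1,u_2]$, where $u_1\to\infty$ and $u_2=o(T)$. If $b_t=|Ub_{t-1}|$ for $t\ge1$, then $\|(X-\pi T)b_T\|=o(T)$.
\end{lem}

\begin{proof}
We follow $Q_t=\|(X-tV)b_t\|^2$, a quantity modeled on the pseudo-conformal law for Schr\"odinger equations \cite{GV79}.

\emph{Waves are sorted by velocity.} Let $g=Ub_{t-1}$, which is real, and let $\Gamma(u,u')=|g(u)g(u')|-g(u)g(u')\ge0$. The operator $V$ commutes with $U$, and is convolution with a positive function $v$. Hence
\[
\Delta_t:=\|Vb_t\|^2-\|Vb_{t-1}\|^2=\iint(v*v)(u-u')\,\Gamma(u,u')\ge0,\qquad\sum_t\Delta_t\le\pi^2 .
\]
By (H1), $\|(X-tV)g\|^2=Q_{t-1}$. Expanding the square,
\[
Q_t-Q_{t-1}=t^2\Delta_t-t\iint(u+u')\,v(u-u')\,\Gamma(u,u').
\]
We have $-(u+u')\le4e^{-(u+u')/4}$ and $\Gamma(u,u')\le2b_t(u)b_t(u')$. So the last term, with its sign, is at most $8\pi t\|e^{-X/4}b_t\|^2$. By (H2) this is at most $8\pi te^{-u_1/2}$. Therefore
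\begin{equation}\label{virial}
\frac{Q_t}{t^2}\le\frac{u_2^2}{t^2}+\frac1{t^2}\sum_{s\le t}s^2\Delta_s+8\pi e^{-u_1/2}.
\end{equation}
The middle term, summed over all powers of two $t$, is at most $\frac43\pi^2$. The number of powers of two in $[\sqrt{u_2T},T]$ tends to infinity. So for one of them, $t_1$, the right side of (\ref{virial}) is $o(1)$. With $b=b_{t_1}$ and $Y=\pi-X/t_1$, this says that
\begin{equation}\label{sorted}
\|Yb-(\pi-V)b\|=o(1).
\end{equation}

\emph{A sorted nonnegative function has velocity $\pi$.} Fix $\ell\ge2$, and let $A$ be convolution with $e^{-|u|/\ell}$. Its multiplier is $2\ell/(1+\ell^2\tau^2)$, and $0\le\pi-V\le\pi^3\tau^2/2$. So $\|A(\pi-V)\|\le\pi^3/\ell$. Since $b\ge0$ and $v(u)\le e^{-|u|/\ell}$, we have $0\le Vb\le Ab$ pointwise, and hence $\|YVb\|\le\|YAb\|$. The commutators of $Y$ with $V$ and with $A$ have norm $O_\ell(1/t_1)$. Using (\ref{sorted}) twice,
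\[
\|V(\pi-V)b\|\le\|YVb\|+o(1)\le\|YAb\|+o(1)\le\|A(\pi-V)b\|+o(1)\le\pi^3/\ell+o(1).
\]
As $\ell$ is arbitrary, $\|V(\pi-V)b\|=o(1)$. Neither $U$ nor the absolute value increases the norm of the derivative, so $\|b'\|=O(1)$. Thus for each fixed $\tau_0$, the frequencies $|\tau|>\tau_0$ of $b$ have mass $O(\tau_0^{-2})$, and on the other frequencies $V$ is bounded below. It follows that $\|(\pi-V)b\|=o(1)$.

\emph{The velocity is kept.} Now $\|Vb_{t_1}\|^2=\pi^2-o(1)$. So $\sum_{s>t_1}\Delta_s=o(1)$, and $\|(\pi-V)b_T\|^2\le\pi^2-\|Vb_T\|^2=o(1)$. Splitting the sum in (\ref{virial}) at $t_1$ gives $Q_T=o(T^2)$. The last two bounds prove the lemma.
\end{proof}

To return to the lattice, suppose that $\alpha,\alpha'\in L^2(\mathbb R)$. Let $S_e\alpha$ be the vector with entries $\sqrt2\,\alpha(q)$ at the points $q\in(-n,n]$ with $q\equiv e\pmod2$, and zero elsewhere. Comparing $\alpha$ with a step function shows that for every set $Q$ of integers of one parity,
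\begin{equation}\label{sampling}
\Big|\Big(2\sum_{q\in Q}|\alpha(q)|^2\Big)^{1/2}-\|\alpha\|_{L^2(Q+[-1,1])}\Big|\le\|\alpha'\| .
\end{equation}

\begin{lem}\label{lattice}
If $\|\alpha\|\le1$ and $1\le M\le n/4$, then
\[
\big\|GS_e\alpha-S_{e+1}|H\alpha|\big\|\le C\Big(\|\alpha'\|+\|\alpha\mathbf 1_{|\xi|>M}\|+\sqrt{M/n}\Big).
\]
\end{lem}

\begin{proof}
It is enough to bound $FS_e\alpha+iS_{e+1}H\alpha$. This is linear in $\alpha$, and by (\ref{sampling}) its norm is at most $C(\|\alpha\|+\|\alpha'\|)$. So, within the stated error, we may multiply $\alpha$ by a function that falls linearly from $1$ to $0$ on $M\le|\xi|\le2M$.

For $|r|\le2M$ and $|q|\le n$ of opposite parities, (\ref{kernel}) equals $-i\frac2{\pi(q-r)}+O(1/n)$. The matrix of errors has Frobenius norm $O(\sqrt{M/n})$. The kernel $\frac2{\pi(q-r)}$, on odd differences, is the unitary convolution on $\mathbb Z$ with multiplier $-i\sgn$ on $(-\pi,\pi)$. So if the Fourier transform of $\alpha$ is supported in $[-\pi,\pi]$, this kernel maps the samples of $\alpha$ exactly to those of $H\alpha$. The remaining part of $\alpha$, and its derivative, have norm at most $\|\alpha'\|$. By (\ref{sampling}) that part contributes $O(\|\alpha'\|)$.
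\end{proof}

\begin{proof}[Proof of Theorem \ref{main-greedy}]
Fix a small $\gamma>0$, and let $T=\lfloor(1-\gamma)\Lambda/\pi\rfloor$. To \emph{cut} a vector below (or above) $\lambda$ means to multiply it by the function of $|q|$ that goes linearly from $0$ to $1$ (or from $1$ to $0$) on $[\lambda,2\lambda]$, and is constant on both sides. The slope is $O(1/|q|)$, so cutting keeps $\En$ bounded by an absolute constant.

\emph{The beginning.} By Corollary \ref{ends}(a) there is $t_0\le(\ln\Lambda)^2$ such that $a_{t_0}$ has mass $o(1)$ on $|q|\le2\Lambda^2$. The entry $|F(q,r)|$ is at most the inverse of the cyclic distance between $q$ and $r$. By induction, $a_t(q)\le(C\Lambda)^t/(1+|q|)$. So $a_{t_0}$ also has mass $o(1)$ on $|q|\ge\lambda:=\exp((\ln\Lambda)^4)$.

Cut $a_{t_0}$ below $\Lambda^2$ and above $\lambda$, interpolate linearly between the points of its class, and normalize. This gives an even function $\alpha_0\ge0$ of norm $1$, supported on $\Lambda^2/2\le|\xi|\le3\lambda$. The bound on $\En$ and (\ref{sampling}) give
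\[
\|\xi\alpha_0'\|=O(1),\qquad\|\alpha_0'\|=O(\Lambda^{-2}),\qquad\|a_{t_0}-S_{t_0}\alpha_0\|=o(1).
\]
The derivative of the profile of $\alpha_0$ is the profile of $\xi\alpha_0'+\alpha_0/2$. Thus the profile of $\alpha_0$ satisfies the assumptions of Lemma \ref{speed}.

\emph{The middle.} Let $\alpha_{t+1}=|H\alpha_t|$. Then $\|\alpha_t'\|\le\|\alpha_0'\|$. We have $\ln m(\sigma)=\pi\sigma+O(\sigma^3)$. So for a small $\sigma>0$ depending on $\gamma$, and all $t\le T$, (H2) gives
\[
\big\||\xi|^\sigma\alpha_t\big\|\le(3\lambda)^\sigma m(\sigma)^T\le n^{\sigma(1-\gamma/2)} .
\]
Hence Lemma \ref{lattice}, with $M=n^{1-\gamma/4}$, has error $O(\Lambda^{-2})$ at each of the $T$ steps. Since $G$ does not expand distances, $\|a_{t_0+T}-S_{t_0+T}\alpha_T\|=o(1)$. By Lemma \ref{speed}, $\alpha_T$ has mass $o(1)$ on $|\xi|\le3n^{1-2\gamma}$. By (\ref{sampling}), $a_{t_0+T}$ has mass $o(1)$ on $|q|\le2n^{1-2\gamma}$.

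\emph{The end.} Cut $a_{t_0+T}$ below $n^{1-2\gamma}$ and normalize. The resulting vector $a$ is admissible, is within $o(1)$ of $a_{t_0+T}$, and has $\En(a)\le C$. As it vanishes for $|q|\le n^{1-2\gamma}$, we have $\|\nabla a\|\le Cn^{2\gamma-1}$. For $k=\lceil\sqrt\gamma\Lambda\rceil$, Corollary \ref{ends}(b) gives $P(G^ka)\ge1-C\gamma^{1/3}$, with $C$ absolute. Therefore
\[
P_{t_0+T+k}\ge1-C\gamma^{1/3}-o(1),\qquad t_0+T+k\le(1/\pi+\sqrt\gamma)\Lambda .
\]
Since $P_t$ is nondecreasing and $\gamma$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Stopping Early}

With fewer queries, success is due to a small part of the state that runs ahead of the rest. We follow that part with a linear test function. In this subsection $0<\sigma<1/2$ is fixed, $m=m(\sigma)=\tan(\frac\pi4+\frac{\pi\sigma}2)$, and constants may depend on $\sigma$.

\begin{lem}\label{generating}
$\sum_{t\ge0}m^{-t}\sqrt{P_t}\ \ge\ n^{-\sigma}/(C\Lambda)$.
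\end{lem}

\begin{proof}
Let $\beta=\frac12-\sigma$. Put $w(q)=|q|^{-\beta}$ for $0<|q|<n$, and $w(0)=w(n)=0$. Let $J_t=\sum_qw(q)a_t(q)$. Since $a_{t+1}(q)\ge-\sgn(q)\operatorname{Im}Fa_t(q)$,
\[
J_{t+1}\ge\sum_r\tilde w(r)a_t(r),\qquad\text{where}\quad\tilde w(r)=\frac1n\sum_{q-r\text{ odd}}\sgn(q)\,w(q)\cot\frac{\pi(q-r)}{2n}.
\]
We claim that
\begin{equation}\label{test}
\tilde w(r)\ge m\,w(r)-\frac C{1+|r|}-C\Lambda n^{-\beta}.
\end{equation}
The function $\tilde w$ is even, and $\tilde w(0)\ge0$. For $|r|>n/2$, both $w(r)$ and $|\tilde w(r)|$ are $O(\Lambda n^{-\beta})$. So let $0<r\le n/2$. Replace the kernel by $\frac2{\pi(q-r)}$, pair $q$ with $-q$, and extend the sum to infinity. This gives
\[
\tilde w(r)=\frac4\pi\sum_{q>0,\ q-r\text{ odd}}\frac{q^{1-\beta}}{q^2-r^2}+O(n^{-\beta}).
\]
Over the same range, $\sum1/(q^2-r^2)$ is $0$ for even $r$ and $1/(2r^2)$ for odd $r$. So the sum above is at least the sum of $f(q)=(q^{1-\beta}-r^{1-\beta})/(q^2-r^2)$. This is a difference quotient of a concave increasing function of $q^2$. Hence $f$ is positive and decreasing, and its sum is at least $\frac12\int_0^\infty f-f(0)$. Here $f(0)=r^{-1-\beta}$. Also $\frac2\pi\int_0^\infty f=mr^{-\beta}$, by (\ref{powers}) with $z=-\sigma$, and because $\mathrm{p.v.}\!\int_0^\infty dq/(q^2-r^2)=0$. This proves (\ref{test}).

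Using $\|a_t\|=1$ and $\sum_ra_t(r)=\sqrt{nP_t}$, we obtain a constant $C_1$ such that
\begin{equation}\label{recursion}
J_{t+1}\ge mJ_t-C_1-C_1\Lambda n^\sigma\sqrt{P_t}.
\end{equation}

Next we find a bounded time at which $J_t$ is large. Some point of the class of $a_t$ in $[|q|/2,|q|]$ has value $O(|q|^{-1/2})$, and the variation of $a_t$ over these points is $O(|q|^{-1/2})$ because $\En(a_t)\le\pi^2/2$. So $a_t(q)\le C|q|^{-1/2}$, and $J_t\ge C^{-1}\sum_{|q|<n}|q|^\sigma a_t(q)^2$. By Corollary \ref{ends}(a) with a large constant $L$, there is $t_0=O(1)$ with $J_{t_0}\ge1+C_1/(m-1)$.

Put $J_t^*=m^{-t}(J_t-C_1/(m-1))$. Then $J^*_{t_0}\ge m^{-t_0}$, and $J_t^*\to0$ as $t\to\infty$ for fixed $n$. By (\ref{recursion}), $J^*_t-J^*_{t+1}\le C_1\Lambda n^\sigma m^{-t-1}\sqrt{P_t}$. Summing over $t\ge t_0$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-tradeoff}]
Choose $\sigma$ with $\cos\pi\sigma=c$. Then $(\ln m)'(\sigma)=\pi/c$, $\ln m(\sigma)=\arccosh\frac1c$, and $E(c)=2\sigma-\frac{2c}\pi\ln m(\sigma)$. So the bound for all algorithms is Theorem \ref{converse} below.

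For the greedy algorithm, fix $0<\gamma<c$. Theorem \ref{converse}, with $\sigma\pm h$ in place of $\sigma$, gives for every $t$
\[
m^{-t}\sqrt{P_t}\le Cn^{-\sigma}\exp\big(\pm h(\pi t/c-\Lambda)+O(h^2t)\big).
\]
Take $h>0$ small in terms of $\gamma$. Use the plus sign for $t<(c-\gamma)\Lambda/\pi$, and the minus sign for $t>(c+\gamma)\Lambda/\pi$. These terms contribute only $n^{-\sigma-\Omega(1)}$ to the sum in Lemma \ref{generating}. So one of the $O(\Lambda)$ other terms is at least $n^{-\sigma-o(1)}$. Since $P_t$ is nondecreasing,
\[
P_t\ge n^{-E(c)-\frac{2\gamma}\pi\arccosh(1/c)-o(1)}\qquad\text{for all }t\ge(c+\gamma)\Lambda/\pi .
\]
Apply this with $c-\gamma$ in place of $c$, and let $\gamma\to0$.
\end{proof}

\section{Quantum Search With a Faulty Oracle}\label{sec:noise}

Each call to the noisy oracle flips the answer at each position $i$ with probability $1-p$. The flips are independent across positions and calls, and are not revealed. On classical queries this is the usual noisy comparison. Put
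\[
\eta=(2p-1)^2,\qquad\varepsilon=1-\eta,\qquad\text{so that}\quad2(1-p)\le\varepsilon\le4(1-p).
\]
Averaging over the flips multiplies the coherence between two positions by $\eta$, and that between a position and $\bot$ by $\sqrt\eta$. So a call is the channel with Kraus operators
\begin{equation}\label{kraus}
N_*=\Pi_\bot+\sqrt\eta\sum_{i\ne\bot}(-1)^{[i<j]}\Pi_i,\qquad\qquad N_i=\sqrt\varepsilon\,\Pi_i\quad(i\ne\bot).
\end{equation}
We call the outcomes $N_i$ \emph{faults}. A fault measures the index.

This is not a disaster, because the search keeps the index close to the target. We detect the fault, treat it as the final measurement, and give the result to a Bayesian learner as in \cite{BH07}. Between faults we run the wave packet algorithm of \cite{CC26}, whose cost of acceleration is easy to bound.

Assume that $\varepsilon$ is small, as otherwise the first inequality of Theorem \ref{main-noise} is trivial. Let $k=\lceil1/\varepsilon\rceil$ and $W=k^{1/3}$. Fix a smooth $g_0$ of norm $1$ supported in $[1,2]$, and let $\psi\in L^2(\mathbb R)$ be the even function with profile $g(u)=W^{-1/2}g_0(u/W)$. Divide the list into \emph{cells} of between $k$ and $2k$ consecutive positions, and give the cells equal weights with sum $1$. A round is as follows.

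\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\begin{enumerate}
\item Lay the cells along $[0,1]$ in order, each on an interval whose length is its weight. Prepare $\psi(x)$.
\item Repeat at most $k$ times. For $x\in[0,1]$, prepare the uniform superposition of the positions in the cell at $x$, query, and undo the preparation. Raise a flag if the index register is not back in its initial state. For $x\notin[0,1]$, make a null query, multiply by $\sgn x$, and raise the flag with amplitude $\sqrt\varepsilon$. Measure the flag. If it is raised go to step 3, and otherwise apply $H$.
\item Let $t$ be the number of times $H$ was applied. Measure $x$, and move it to the nearest point of $[0,1]$. Replace the weight of each cell by the integral over its interval of
\[
\kappa(y)=\frac1\pi\cdot\frac{e^{-\pi t}}{e^{-2\pi t}+(y-x)^2},
\]
and normalize the weights.
\end{enumerate}
\end{minipage}}
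\medskip

\begin{lem}\label{round}
There is $w_0=w_0(\varepsilon)>0$ with the following property. Suppose that the cell of the target has weight at most $w_0$, and let $y$ be a point of its interval. Then the round increases the logarithm of this weight by at least $\ln\kappa(y)-1$. If $\nu$ is the number of queries in the round, then
\[
\mathbb E\big[\ln\kappa(y)-1\big]\ge(\pi-C\varepsilon^{2/3})\,\mathbb E[\nu].
\]
\end{lem}

\begin{proof}
We have $|(\ln\kappa)'|\le e^{\pi k}$ and $\int_0^1\kappa\le1$. So the first claim holds if $w_0\le e^{-\pi k}$.

Consider an ideal round, which starts from $\psi(x-y)$. In each repetition, with probability $\eta$ the state is multiplied by $\sgn(x-y)$ and no flag is raised. With probability $\varepsilon$ the flag is raised, and the distribution of $x$ is unchanged. Multiplication by the sign turns an even function of $x-y$ into an odd one with the same profile, and $H$ then acts as $-U^{-1}$. So after $t$ steps the state is even about $y$, with profile $\pm U^{-t}g$. By (H1), for each $t\le k$,
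\[
\mathbb E\big[(\ln|x-y|+\pi t)^2\mid t\big]^{1/2}=\|(X+t(\pi-V))g\|\le2W+Ck\|g''\|=O(W).
\]
Moving $x$ into $[0,1]$ only brings it closer to $y$, and
\[
\ln\kappa(y)\ge\pi t-\ln2\pi-2\max(0,\ \ln|x-y|+\pi t).
\]
Also $t\le\nu\le t+1$. Thus in the ideal round $\mathbb E[\ln\kappa(y)-\pi\nu]\ge-O(W)$, and $\mathbb E[\nu]\ge k\eta^k=\Omega(k)$.

The real round differs in three ways. First, its initial state is off by at most $\|\psi'\|=O(e^{-W})$. Second, the query acts differently on the interval of the target's cell. For small enough $w_0$, each of the $k$ ideal states has norm at most $\varepsilon^2$ there. Third, a fault may leave the flag down. It does so with probability at most $1/k$, because it turns the uniform superposition over a cell into one position. This has probability at most $\varepsilon/k$ in each repetition.

Adding these errors over the repetitions, the outcomes of the two rounds have statistical distance $O(\varepsilon)$. Both $|\ln\kappa(y)|$ and $\nu$ are always $O(k)$, so their expectations change by $O(1)$. Since $W/k=O(\varepsilon^{2/3})$, the lemma follows.
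\end{proof}

Let $R=\pi-C\varepsilon^{2/3}$ be the rate in the lemma. Run rounds until $(\Lambda+\Lambda^{2/3})/R$ queries have been made, and mark every cell whose weight ever exceeds $w_0$. Until the target's cell is marked, the sum of $\ln\kappa(y)-1-R\nu$ over the rounds is a submartingale with increments $O(k)$. By Azuma's inequality it stays above $-\Lambda^{2/3}$ with probability $1-o(1)$. In that event the target's cell gets marked, since otherwise its weight would grow from at least $1/n$ to at least $1$.

Each round marks at most $1/w_0$ cells, so $O_p(\Lambda)$ candidates remain. Classical noisy search among $K$ candidates, with error $\delta$, takes $O_p(\log(K/\delta))$ queries \cite{FRPU94}. So $O_p(\ln\Lambda)$ more queries find the target with probability $1-o(1)$. This proves the first inequality of Theorem \ref{main-noise}.

\section{Quantum Lower Bounds}\label{sec:lower}

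Let $\psi_j$ be the state of an algorithm at some moment when the target is $j$, with all measurements and noise purified. We view the target as a real variable, and put
\[
\Psi(s)=n^{-1/2}\,\psi_{\lfloor s\rfloor}\quad\text{for }0\le s<n,\qquad\Psi(s)=0\quad\text{otherwise}.
\]
This is a vector valued function of norm $1$. Let $|D|$ multiply its Fourier transform by $|\xi|$. The unitaries of the algorithm do not depend on $s$, so they commute with $|D|$. Let $Z_x$ be multiplication by $\sgn(s-x)$. An exact query applies $-Z_{i+1}$ to $\Pi_i\Psi$. After translating $x$ to the origin and taking the Fourier transform, $Z_x$ becomes $-iH$.

The first bound is a multiplicative progress argument, in the spirit of \cite{Spa08}.

\begin{thm}\label{converse}
If an algorithm with $t$ exact queries finds a uniformly random target with probability $P$, then for every $0<\sigma<1/2$,
\[
P\le\frac{\tan\pi\sigma}{\pi\sigma(1-4\sigma^2)}\cdot n^{-2\sigma}\cdot\tan\Big(\frac\pi4+\frac{\pi\sigma}2\Big)^{2t}.
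\]
\end{thm}

\begin{proof}
For $|\sigma|<1/2$ let
\[
c_\sigma=\big\||D|^\sigma\mathbf 1_{[0,1]}\big\|^2=\frac2\pi\int_0^\infty(1-\cos\xi)\,\xi^{2\sigma-2}d\xi=\frac1{\Gamma(2-2\sigma)\cos\pi\sigma}.
\]
At the start $\||D|^\sigma\Psi\|^2=c_\sigma n^{-2\sigma}$. By (H2), applied to each coordinate of $\Psi$, a query multiplies this quantity by at most $m(\sigma)^2$. At the end, let $O_j$ project on the output $j$. By the Cauchy--Schwarz inequality,
\[
\frac1n\|O_j\psi_j\|^2=\Big\|\int_j^{j+1}O_j\Psi(s)\,ds\Big\|^2\le c_{-\sigma}\big\||D|^\sigma O_j\Psi\big\|^2 .
\]
Summing over $j$ gives $P\le c_{-\sigma}c_\sigma n^{-2\sigma}m(\sigma)^{2t}$. The reflection formula for $\Gamma$ gives the stated value of $c_{-\sigma}c_\sigma$.
\end{proof}

For the noisy oracle we follow $\langle\Psi,X\Psi\rangle$, where now $X=\ln|D|$. This is a continuous form of the weight function of \cite{HNS02}.

\begin{lem}\label{total}
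In an algorithm with error probability $\delta$, the quantity $\langle\Psi,X\Psi\rangle$ increases by at least $(1-2\delta)\Lambda-O(1)$.
\end{lem}

\begin{proof}
It starts at $-\Lambda+O(1)$. A function supported on an interval of length $\ell$ has at most a fraction $\ell\theta$ of its mass on the frequencies $|\xi|\le\theta$. The final $\Psi$ is within $\sqrt\delta$ of $\sum_j\mathbf 1_{[j,j+1)}O_j\Psi$, whose terms take values in orthogonal subspaces. So the mass of $\Psi$ on $|\xi|\le\theta$ is at most $\min(2\delta+2\theta,\ n\theta)$. Integrating against $d\theta/\theta$ over $(0,1)$ gives $\langle\Psi,X\Psi\rangle\ge-2\delta\Lambda-O(1)$.
\end{proof}

Given a center $x$, we describe a function $\Phi$ by the profiles of the even and odd parts of the Fourier transform of $\Phi(x+\cdot)$. Let $\tau$ be the frequency variable of these profiles. By (H1),
\begin{equation}\label{gain}
Z_xXZ_x=X+K_x,
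\end{equation}
where $K_x$ is the multiplier $\pi\sech\pi\tau$ on the even part and $-\pi\sech\pi\tau$ on the odd part. Define the \emph{loss} of a function at $x$, and its loss in a query, by
\[
d_x(\Phi)=\langle\Phi,(\pi-K_x)\Phi\rangle,\qquad\qquad d(\Phi)=\pi\|\Pi_\bot\Phi\|^2+\sum_{i\ne\bot}d_{i+1}(\Pi_i\Phi).
\]
Note that $\pi-K_x\ge\min(1,\tau^2)$. An exact query increases $\langle\Phi,X\Phi\rangle$ by $\pi\|\Phi\|^2-d(\Phi)$. By (\ref{kraus}), a noisy query increases it by $\eta$ times as much. Let $\Psi_t$ be the function just before the $t$-th of $T$ noisy queries. Lemma \ref{total} gives
\begin{equation}\label{budget}
\eta\Big(\pi T-\sum_{t=1}^Td(\Psi_t)\Big)\ge(1-2\delta)\Lambda-O(1).
\end{equation}
Hence $R(p)\le\pi\eta$, and $\eta\le2I(p)$ by Pinsker's inequality. This proves the last claim of Theorem \ref{main-noise}. It also proves the remaining inequality when $\varepsilon$ is bounded away from $0$. For small $\varepsilon$ we show that a fault in an efficient query makes the next queries inefficient.

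\begin{lem}\label{restart}
There are constants $c_0,c_1,c_2\in(0,1)$ such that the following holds for small $\varepsilon$ and $k=\lfloor c_0/\varepsilon\rfloor$. Let $\Phi_0$ be a vector valued step function on $[0,n)$, and let $\Phi_{l+1}=W_lN_*\Phi_l$, where the $W_l$ are unitaries that do not depend on $s$. Then for every $x$,
\[
\sum_{l<k}d(\Phi_l)\ge c_1\varepsilon^{-1/3}\big(\|\Phi_0\|^2-d_x(\Phi_0)/c_2\big).
\]
\end{lem}

\begin{proof}
We may assume that $\|\Phi_0\|=1$ and $d_x(\Phi_0)\le c_2$. Let $\omega=\varepsilon^{1/3}$, and put
\[
\tilde\Phi_l=|s-x|^{-i\omega}\Phi_l,\qquad z_l=\langle\tilde\Phi_l,e^{i\omega X}\Phi_l\rangle,\qquad e_l=d(\Phi_l)+d(\tilde\Phi_l).
\]
Multiplication by a function of $s$ commutes with $N_*$ and $W_l$. So $\tilde\Phi_l$ obeys the same recursion as $\Phi_l$. We need four estimates.

\emph{(i) $|z_0|\ge3/4$.} We have $z_0=\langle\Phi_0,|s-x|^{i\omega}|D|^{i\omega}\Phi_0\rangle$. By (H3), with center $x$, this operator is a multiplier of modulus $1$ which is $1+O(\omega)$ for $|\tau|\le1$. The mass of $\Phi_0$ on $|\tau|>1$ is at most $d_x(\Phi_0)$. So it suffices to take $c_2=1/10$.

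\emph{(ii) $|z_{l+1}-e^{i\pi\omega}z_l|\le C\omega e_l+C\varepsilon$.} Replacing $N_*$ by the exact query changes $z_{l+1}$ by at most $\varepsilon$. Consider the component with index $i\ne\bot$, use the center $i+1$, and write $Z,K$ for $Z_{i+1},K_{i+1}$. The operator $e^{i\omega X}$ preserves parity and shifts $\tau$ by $\omega$. By (\ref{gain}),
\[
Ze^{i\omega X}Z=e^{i\omega X}\exp\Big(i\int_0^\omega K(\tau+y)\,dy\Big).
\]
Let $f(\tau)=\omega^2+\pi-K(\tau)$. It is comparable to $\omega^2+\min(1,\tau^2)$ on the even part, and to $1$ on the odd part. So it changes by a bounded factor when $\tau$ moves by at most $\omega$. The last exponential is therefore within $C\omega\sqrt{f(\tau)f(\tau+\omega)}$ of $e^{i\pi\omega}$. By the Cauchy--Schwarz inequality, this component contributes at most
\[
C\omega\big(d_{i+1}(\Pi_i\Phi_l)+d_{i+1}(\Pi_i\tilde\Phi_l)+\omega^2\|\Pi_i\Phi_l\|^2\big).
\]
The null component contributes at most $\pi\omega\|\Pi_\bot\Phi_l\|^2$. Sum over the components, and use $\omega^3=\varepsilon$.

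\emph{(iii) $|z_l|\le C\sqrt{e_l}/\omega$.} In each component $i\ne\bot$, separate the part with $|\tau|<\omega/2$. These parts of $\Phi_l$ and $\tilde\Phi_l$ have no overlap after a shift by $\omega$. The rest, including the null component, has mass at most $4e_l/\omega^2$.

\emph{(iv) $\sum_{l<k}d(\tilde\Phi_l)\le\sum_{l<k}d(\Phi_l)+O(1)$.} By (H3), the operator $B=|s-x|^{i\omega}X|s-x|^{-i\omega}-X$ has norm $O(1)$. We have $\langle\Phi_l,B\Phi_l\rangle=\langle\tilde\Phi_l,X\tilde\Phi_l\rangle-\langle\Phi_l,X\Phi_l\rangle$. One step changes this bounded quantity by $d(\Phi_l)-d(\tilde\Phi_l)+O(\varepsilon)$. Sum over $l<k$.

Choose $c_0$ so that the terms $C\varepsilon$ in (ii) add up to at most $1/4$. If the terms $C\omega e_l$ add up to at least $1/4$, then $\sum e_l=\Omega(1/\omega)$. Otherwise (i) and (ii) give $|z_l|\ge1/4$ for all $l<k$, and (iii) gives $\sum e_l=\Omega(k\omega^2)$. In both cases $\sum_{l<k}e_l=\Omega(\varepsilon^{-1/3})$. By (iv) the same bound holds for $\sum_{l<k}d(\Phi_l)$.
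\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main-noise}]
The purification records which operator of (\ref{kraus}) acted in each call. The loss is nonnegative, and is additive over different records. We group the records by their last fault.

Fix $t\le T-k$ and $i\ne\bot$. Let $\Phi_l$ be the part of $\Psi_{t+1+l}$ in which call $t$ had the fault $N_i$, and the next $l$ calls had no fault. These functions obey the recursion of Lemma \ref{restart}. Up to an isometry that does not depend on $s$, we have $\Phi_0=\sqrt\varepsilon\,\Pi_i\Psi_t$. Apply the lemma with $x=i+1$. Different pairs $(t,i)$ use different records of any given $\Psi_{t'}$, so
\[
\sum_{t\le T}d(\Psi_t)\ \ge\ c_1\varepsilon^{2/3}\sum_{t\le T-k}\ \sum_{i\ne\bot}\Big(\|\Pi_i\Psi_t\|^2-\frac{d_{i+1}(\Pi_i\Psi_t)}{c_2}\Big)\ \ge\ c_1\varepsilon^{2/3}\sum_{t\le T-k}\Big(1-\frac{d(\Psi_t)}{c_2}\Big).
\]
For small $\varepsilon$ this gives $\sum_td(\Psi_t)\ge\frac12c_1\varepsilon^{2/3}(T-k)$. Substitute in (\ref{budget}), and let $n\to\infty$ with $\delta=o(1)$. We obtain $R(p)\le\pi-\frac12c_1\varepsilon^{2/3}$.
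\end{proof}

\appendix
\section{A Review of the Hilbert Transform}

The facts below are classical (see \cite{GK92} for the weighted norms). Their use for ordered search, and in particular the velocity $\pi\sech\pi\tau$, is due to \cite{CC26}.

The Hilbert transform $H\alpha(\xi)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\alpha(\zeta)}{\xi-\zeta}d\zeta$ is a real unitary operator on $L^2(\mathbb R)$. It satisfies $H^2=-1$, commutes with differentiation and with dilations, and exchanges even and odd functions. For $|\operatorname{Re}z|<1/2$,
\begin{equation}\label{powers}
H\,|\xi|^{-1/2-z}=m(z)\,\sgn(\xi)|\xi|^{-1/2-z},\qquad m(z)=\tan\Big(\frac\pi4+\frac{\pi z}2\Big).
\end{equation}
Here $m(-z)=1/m(z)$ and $(\ln m)'(z)=\pi/\cos\pi z$.

The \emph{profile} of an even or odd function $\alpha$ is $b(u)=\sqrt2\,e^{u/2}\alpha(e^u)$, for $u\in\mathbb R$. It has the same norm as $\alpha$. On profiles, $H$ acts from even to odd functions as a unitary convolution $U$, and from odd to even functions as $-U^{-1}$. By (\ref{powers}), $U$ multiplies the wave $e^{i\tau u}$ by $m(-i\tau)$. Let $X$ be multiplication by $u$.

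\begin{description}
\item[(H1)] Differentiating the multiplier gives $U^{-1}XU=X+V$, where $V$ has multiplier $\pi\sech\pi\tau$. Equivalently, $V$ is convolution with $v(u)=\frac12\sech(u/2)$.

\item[(H2)] The operator $e^{\sigma X}Ue^{-\sigma X}$ has multiplier $m(\sigma-i\tau)$, and
\[
|m(\sigma-i\tau)|^2=\frac{\cosh\pi\tau+\sin\pi\sigma}{\cosh\pi\tau-\sin\pi\sigma}.
\]
Let $0\le\sigma<1/2$. Then this modulus lies between $1$ and $m(\sigma)$. Treating the even and odd parts separately, $\||\xi|^\sigma H\alpha\|\le m(\sigma)\||\xi|^\sigma\alpha\|$ for every $\alpha$. Replacing $\sigma$ by $-\sigma$ gives $\|e^{-\sigma X}Ub\|\le\|e^{-\sigma X}b\|$.

\item[(H3)] For parity $e\in\{0,1\}$ and $a=(1+2e)/4$, the unitary Fourier transform of $\sgn(s)^e|s|^{-1/2-i\tau}$ is
\[
(-i)^e\,2^{-i\tau}\,\frac{\Gamma(a-i\tau/2)}{\Gamma(a+i\tau/2)}\,\sgn(\xi)^e|\xi|^{-1/2+i\tau}.
\]
Put $h_e(\tau)=\ln2+\operatorname{Re}\frac{\Gamma'}{\Gamma}(a+i\tau/2)$, a smooth function with bounded derivative. It follows that $|s|^{i\omega}|D|^{i\omega}$ is the multiplier $\exp(i\int_0^\omega h_e(\tau+y)\,dy)$, and that $\ln|s|+\ln|D|$ is the multiplier $h_e(\tau)$. Consequently $|s|^{i\omega}\ln|D|\,|s|^{-i\omega}-\ln|D|$ is the multiplier $h_e(\tau+\omega)-h_e(\tau)$, which has norm $O(|\omega|)$.
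\end{description}

\end{document}
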